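# THE LOCAL BOOTSTRAP WITHOUT STATIONARITY OR MIXING: ALMOST EVERYWHERE VALIDITY UNDER SMOOTH PREDICTIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study local bootstrap confidence intervals for a conditional expectation when the process need not be stationary, ergodic, mixing or Markov. We assume that its predictive densities and conditional moments are smooth on a ball, that third moments are bounded there, and that successive regressors rarely almost coincide. The bandwidths are polynomial in the number of visits to the ball and may be data driven. The intervals estimate a time average of conditional expectations, which is the regression function in a regression model. Consider the points where the accumulated design density and variance do not degenerate. For nonincreasing bandwidths, we show that the limiting coverage is nominal at all these points outside a set of Hausdorff dimension zero. The exceptional set can be a dense $G_\delta$. We also find a necessary and sufficient condition for the intervals to cover another smooth curve at the nominal proportion of points. Finally, in regression models whose design densities are only bounded above and below, a prescribed bandwidth can fail everywhere along a triangular array, but undersmoothed intervals are valid on average over the point and the bandwidth exponent.

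*Key words and phrases:* Local bootstrap, kernel estimators, nonstationary time series, adaptive sampling, whitening by windowing, Hausdorff dimension.

## 1. Introduction

Let $(Y_t,R_t)$, $t\ge1$, be a random sequence in $\mathbb R^m\times\mathbb R$. From $n$ observations, the conditional expectation of $R_t$ given $Y_t=x$ is commonly estimated by

$$\hat g_h(x)=\frac{\sum_{t\le n}K((Y_t-x)/h)R_t}{\sum_{t\le n}K((Y_t-x)/h)}.\tag{1.1}$$

A leading case is the time series problem

$$R_t=\phi(X_{t+1}),\qquad Y_t=(X_{t-i_1},\dots,X_{t-i_m}),\qquad 0\le i_1<\dots<i_m.\tag{1.2}$$

For this problem Paparoditis and Politis (2000), following Shi (1991), proposed the local bootstrap. It keeps the regressors fixed and redraws each response from the responses with nearby regressors. They proved its consistency for stationary, strongly mixing processes for which (1.1) is asymptotically normal. The procedure ignores the time order of the data, and they attributed its success to the whitening by windowing principle of Hart (1996). It is natural to ask whether the dependence has to be weak at all.

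The aim of this paper is to show that it does not, provided that the predictive distributions are smooth and a negligible set of points is excluded. Under the local conditions of Section 2, the process may react to its entire past in any way. The unmodified bootstrap intervals still have nominal limiting coverage for a time-averaged conditional expectation at almost every nondegenerate point. For nonincreasing bandwidths the exceptional set has Hausdorff dimension zero.

Normal limits for (1.1) have been extended beyond mixing one class of processes at a time. Wu *et al.* (2010) treat stationary causal processes, Karlsen and Tjøstheim (2001) treat $\beta$-null recurrent Markov chains, and Wang and Phillips (2009) treat integrated regressors. Duffy (2020) obtains uniformity over the autoregressive root of a linear regressor. These arguments rest on a limit theorem for the occupation of the window. Without such information, Delattre and Gaïffas (2011) obtain rates of convergence. Their Remark 8 records the obstacle to going further: optional stopping can make a self-normalized martingale arbitrarily large. For adaptively collected data one therefore assumes the stability condition of Lai and Wei (1982), or changes the estimator, as in Hadad *et al.* (2021) and Lin *et al.* (2023).

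We do neither. A process can indeed bias one window, by leaving a region when the error in that window is large. However, smoothness forces all nearby windows to be sampled at almost the same rate, while their errors are almost orthogonal. One decision cannot bias many of them. As far as we know, the resulting almost everywhere limit theorem is new even with the normal approximation in place of the bootstrap. It does not contain the results cited above, which hold at a prescribed point and under different density conditions.

Some ingredients have precedents. The independence of orthogonal martingales, each run on its own clock, is the theorem of Knight (1971). Russo and Zou (2016) show that a selection carrying little information causes little bias. Coverage averaged over $x$ was studied by Nychka (1988), and coverage at most $x$ by Hall and Horowitz (2013). Our averaging over bandwidths is an energy increment argument, similar in spirit to the entropy decrement of Tao (2016).

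Section 2 contains the assumptions and the results. Section 3 gives two classes of processes to which they apply and two counterexamples. Section 4 concludes, and the proofs are collected in Section 5.

## 2. Assumptions and bootstrap approximations

Let $(Y_t,R_t)$ be adapted to a filtration $(\mathcal F_t)$. Fix an open ball $U\subset\mathbb R^m$ and an integer $q\ge1$, and write $\bar E_t=E(\,\cdot\mid\mathcal F_{t-q})$. In (1.2) one takes $\mathcal F_t=\sigma(X_s:s\le t+1)$ and $q=i_m+2$.

**(A1)** There are a constant $C_0$ and $\mathcal F_{t-q}$-measurable variables $w_t\in[0,1]$ such that, almost surely,
$$\bar E_t\big[(1+|R_t|^3)1\{Y_t\in B\}\big]\le C_0w_t|B|$$
for all Borel sets $B\subset U$. Moreover, for $1\le j<q$ and balls $B\subset U$ of radius $r$,
$$P(Y_t\in B,\ Y_{t+j}\in B\mid\mathcal F_{t-q})\le C_0w_tr^{m+1}.$$

The second condition is void for $q=1$. By the first, there are *predictive densities* $f_{t,j}$ with
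$$\bar E_t[R_t^j1\{Y_t\in B\}]=\int_Bf_{t,j}(y)\,dy,\qquad j=0,1,2.$$
Let $\|f\|_k$ be the largest supremum on $U$ of the partial derivatives of $f$ of orders $0,\dots,k$.

**(A2)** Almost surely, $\|f_{t,0}\|_3+\|f_{t,1}\|_3+\|f_{t,2}\|_1\le C_0w_t$ for all $t$.

**(A3)** $K$ is an even $C^3$ probability density supported in the unit ball, and $K(0)>0$. We put $\kappa=\int K^2$.

Nothing is assumed about how $f_{t,j}$ depends on $t$ or on $\mathcal F_{t-q}$. Define
$$V_n=\sum_{t\le n}w_t,\qquad \Lambda_{n,j}=\sum_{t\le n}f_{t,j},\qquad d_n=\Lambda_{n,0}\Lambda_{n,2}-\Lambda_{n,1}^2,$$
and, with undefined ratios set to zero,
$$g_n=\frac{\Lambda_{n,1}}{\Lambda_{n,0}},\qquad \sigma_n^2=\frac{d_n}{\Lambda_{n,0}^2}.\tag{2.1}$$
Thus $g_n(x)$ is the average of $E(R_t\mid Y_t=x,\mathcal F_{t-q})$, $t\le n$, weighted by the predictive density of a visit to $x$. If these conditional expectations all equal $g(x)$, then $g_n=g$.

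We write $A_n\prec B_n$ if $P(|A_n|>V_n^\varepsilon B_n)\to0$ for every $\varepsilon>0$.

**(A4)** $V_n\to\infty$ in probability. The bandwidth $h=h_n$ and the resampling width $b=b_n$ are positive random variables with $h_n\prec V_n^{-1/(m+4)}$. For some $c>0$, with probability tending to one,
$$V_n^{c-1/m}\le h_n,\qquad V_n^ch_n\le b_n\le V_n^{-c}.$$

A point $x\in U$ is called *regular* if $V_n^2\prec d_n(x)$. This says that neither $\Lambda_{n,0}(x)/V_n$ nor $\sigma_n^2(x)$ vanishes at a polynomial rate.

If a regular point exists, the observable count $N_n=\#\{t\le n:Y_t\in U\}$ satisfies $N_n\prec V_n\prec N_n$; see Section 5. Hence one may take $b_n=N_n^{-1/(m+5)}$ and choose $h_n$ by any rule, such as cross-validation, between two fixed multiples of $N_n^{-1/(m+4)}$. The bias is not negligible for such bandwidths, and the bootstrap has to reproduce it.

Given the data, the local bootstrap draws $R_1^*,\dots,R_n^*$ independently, selecting $R_s$ for $R_t^*$ with probability proportional to $K((Y_t-Y_s)/b)$. Let $\hat g_h^*$ be (1.1) computed from the pairs $(Y_t,R_t^*)$, and let $\hat z_p(x)$ be the conditional $p$-quantile of $\hat g_h^*(x)-\hat g_b(x)$. The equal-tailed interval is
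$$I_n(x)=[\hat g_h(x)-\hat z_{1-\alpha/2}(x),\ \hat g_h(x)-\hat z_{\alpha/2}(x)].$$
Since the scale of the estimator may remain random, we measure validity by the coverage error
$$\Delta_n(x)=\sup_{0<p<1}\big|P\{\hat g_h(x)-g_n(x)\le\hat z_p(x)\}-p\big|.$$

**THEOREM 2.1.** *Suppose that (A1)–(A4) hold.*

i) *Let $\mu$ be a probability measure on the regular points such that $\mu(B(y,r))\le Cr^s$ for some $C,s>0$ and all balls $B(y,r)$. Then $\int\Delta_n\,d\mu\to0$.*

ii) *If $h_n$ is almost surely nonincreasing, then $\Delta_n(x)\to0$ for all regular $x$ outside a set of Hausdorff dimension zero.*

iii) *Let $x$ be any regular point and $0<\theta<1$. Put $x_n=x+r_n^\theta W$, where $r_n=2^{\lceil\log_2h_n\rceil}$ and $W$ is uniform on the unit ball and independent of everything else. Then $\Delta_n(x_n)\to0$, where the probability includes $W$.*

Thus a vanishing random displacement of the evaluation point removes the exceptional set. In each part, $I_n$ covers $g_n$ with limiting probability $1-\alpha$ in the corresponding sense.

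*Remark 2.1.* The proofs of i) and iii) allow the process to depend on $n$, provided that $q$, $U$, $C_0$ and $c$ do not. Part i) also holds conditionally on any events with probabilities bounded away from zero. It therefore survives a data-driven choice among finitely many sets of lags that satisfy the assumptions.

The next result concerns the single realized path. It also identifies $g_n$ as the quantity that the bootstrap covers. Let $z_p=\Phi^{-1}(p)$ be the normal quantile and put
$$s_n(x)=\Big(\frac{\kappa\sigma_n^2(x)}{h^m\Lambda_{n,0}(x)}\Big)^{1/2},\qquad \Psi(d)=\Phi(z_{1-\alpha/2}-d)-\Phi(z_{\alpha/2}-d).$$

**THEOREM 2.2.** *Suppose that (A1)–(A4) hold. Let $\mu$ be uniform on a closed ball in $U$ almost all of whose points are regular. Let $\gamma_n=g_n$, or let $\gamma_n$ be any possibly random functions with $\|\gamma_n\|_3\prec1$. With $D_n=(g_n-\gamma_n)/s_n$,*
$$\mu\{x:\gamma_n(x)\in I_n(x)\}-\int\Psi(D_n)\,d\mu\to0\quad\text{in probability.}$$
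*In particular, the proportion of points covered tends to $1-\alpha$ in probability if and only if $D_n\to0$ in $P\otimes\mu$-measure.*

Example 4 below shows that (A2) cannot simply be dropped. In a regression model it can be traded for a random choice of the bandwidth.

**THEOREM 2.3.** *Assume (A3) and (A1) with $w_t=1$, and suppose that $\Lambda_{n,0}\ge n/C_0$ on $U$. Suppose that*
$$f_{t,1}=gf_{t,0},\qquad f_{t,2}=(g^2+\sigma^2)f_{t,0},$$
*where $g$ and $\sigma$ are nonrandom Lipschitz functions with $\inf_U\sigma>0$. Let $\Delta_n(x,a)$ be the coverage error for $h=n^{-a}$ and $b=n^{-1/(m+2)}$. Then, also for triangular arrays,*
$$\int_{1/(m+2)}^{1/m}\int_U\Delta_n(x,a)\,dx\,da\to0.$$

Here the design may respond to earlier errors at arbitrarily fine spatial scales, and its densities need not be known.

## 3. Examples

*Example 1 (regressors with arbitrary drift).* Let $Y_t$ be $\mathcal G_t$-measurable and $R_t$ be $\mathcal G_{t+1}$-measurable for a filtration $(\mathcal G_t)$. Suppose that
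$$Y_t=A_t+B_t\varepsilon_t,$$
where $A_t\in\mathbb R^m$ and $B_t\in[1/C,C]$ are arbitrary $\mathcal G_{t-1}$-measurable variables, and $\varepsilon_t$ is independent of $\mathcal G_{t-1}$ with density $p$. Given $\mathcal G_t$, on $\{Y_t\in U\}$, let $R_t$ have mean $g(Y_t)$, variance $\sigma^2(Y_t)$ and bounded third absolute moment. Assume $\|g\|_3+\|\sigma^2\|_1<\infty$ and $\inf_U\sigma>0$.

Take $\mathcal F_t=\mathcal G_{t+1}$, $q=2$, and $w_t$ equal to a small constant times $\|f_{t,0}\|_3$. For the two choices of $p$ below, (A1) and (A2) hold and $g_n=g$.

If $p$ is a Student density, then $\log p$ has bounded derivatives of orders one to three, so $w_t\le C\inf_Uf_{t,0}$. Every point is regular. By the conditional Borel–Cantelli lemma, $V_n\to\infty$ exactly when $U$ is visited infinitely often. This is the only condition on $A_t$.

If $p$ is Gaussian, distinguish whether $|A_t|$ exceeds a large multiple of $(\log n)^{1/2}$. This gives
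$$w_t\le e^{C\sqrt{\log n}}f_{t,0}(x)+n^{-2},\qquad t\le n.$$
Every point is then regular if $P(V_n\ge n^\delta)\to1$ for some $\delta>0$.

Subject to these visit conditions, the example contains long-memory, integrated, threshold, regime-switching and controlled regressors.

*Example 2 (a selective past).* In (1.2), let $X_t$ have conditional density $p_t(x_t\mid x_{t-1},x_{t-2},\dots)$ given its whole past. Suppose that $\log p_t$ has uniformly bounded derivatives of orders one to three in $x_t,\dots,x_{t-i_m-1}$. Its dependence on $t$ and on earlier values is arbitrary. Given $Y_t\in U$ and $\mathcal F_{t-q}$, let $\phi(X_{t+1})$ have bounded third absolute moment and variance bounded away from zero.

The derivatives of the conditional joint density of $X_{t-i_m},\dots,X_{t+1}$ are bounded by a constant times that density. Integration gives (A2) and the first part of (A1), with $w_t$ proportional to $\sup_Uf_{t,0}\le C\inf_Uf_{t,0}$. The second part holds because $p_t$ is bounded and $Y_{t+j}$ has a coordinate later than all those of $Y_t$. Every point is regular.

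If the process is stationary and ergodic, the usual target is $g(x)=E(R_t\mid Y_t=x)$. Then $\Lambda_{n,0}(g_n-g)=\sum_{t\le n}(f_{t,1}-gf_{t,0})$ is a sum of bounded, centered, stationary terms. If this sum is $O_P(n^H)$ at each point, the criterion of Theorem 2.2 holds for $\gamma_n=g$ whenever $n^{2H-1}h^m\to0$.

In the two counterexamples, $m=q=1$, $U=(0,1)$, and $R_t$ is standard normal and independent of $(Y_t,\mathcal F_{t-1})$. They use the statistic
$$S_n(x)=\sum_{t\le n}K\Big(\frac{Y_t-x}h\Big)R_t\Big/\Big(\int K^2\Big(\frac{y-x}h\Big)\Lambda_{n,0}(y)\,dy\Big)^{1/2}.$$
By (5.5) below and its version in the proof of Theorem 2.3, this statistic determines the limiting coverage.

*Example 3 (the exceptional set can be a dense $G_\delta$).* At each time the process either reveals the next pair of an i.i.d. sequence with $Y$ uniform on $U$, and then $w_t=1$, or pauses with $Y_t=2$ and $w_t=0$. Take $h_n=V_n^{-1/5}$ and $b_n=V_n^{-1/6}$.

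Without pauses, $S_n(x)$ is asymptotically standard normal. Hence, for each $k$, the event that it exceeds $k$ infinitely often has positive probability. By the Hewitt–Savage law it has probability one.

Let $(x_k)$ be dense in $U$. In stage $k$, reveal at least one pair and continue until $S_n(x_k)>k$; then pause. End the stage at a nonrandom time $n_k$ so large that
$$P(S_{n_k}(x_k)>k)>1-1/k.$$
All assumptions of Theorem 2.1 ii) hold, and every point is regular. By Fatou's lemma the last inequality persists on an open neighborhood $O_k$ of $x_k$. On the dense $G_\delta$ set $\bigcap_j\bigcup_{k\ge j}O_k$ we obtain $\liminf_nP(g(x)\in I_n(x))=0$, where $g=0$.

*Example 4 (bounded densities do not suffice).* Fix $a\in(1/3,1)$ and let $h=n^{-a}$, $b=n^{-1/3}$, with $n$ even. For $t\le n/2$ let the $Y_t$ be independent with density $1/4$ on $U$, and put
$$Z(y)=(\kappa nh/8)^{-1/2}\sum_{t\le n/2}K((Y_t-y)/h)R_t.$$
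For $t>n/2$ let $Y_t$ have conditional density $(1+\varepsilon\sin Z)/4$ on $U$. In both halves the remaining mass is placed at $2$. This array satisfies the assumptions of Theorem 2.3.

With $A=\kappa^{-1}\int K^2(z)\sin Z(x+hz)\,dz$, we have for large $n$
$$ES_n(x)=E[Z(x)(2+\varepsilon A)^{-1/2}]=-2^{-5/2}\varepsilon\,E[Z(x)A]+O(\varepsilon^2).$$
The bivariate central limit theorem and Gaussian integration by parts give
$$E[Z(x)A]\to e^{-1/2}\kappa^{-2}\int K^2\cdot(K*K)>0.$$
For small $\varepsilon$ the mean of $S_n(x)$ thus stays away from zero, while its second moment is bounded. Hence $\liminf_n\Delta_n(x,a)>0$ at every $x\in U$.

## 4. Conclusions

For processes with smooth predictive distributions, the local bootstrap needs no condition on long-run dependence in order to cover $g_n$ at almost every regular point. Mixing conditions serve two other purposes. They exclude exceptional points, and they make $g_n$ close to a stationary conditional expectation. Example 3 shows that the first does not come for free, and Theorem 2.2 says exactly how much of the second is required for average coverage. We make no claim about simultaneous bands or about the optimal rate of the coverage error.

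## 5. Proofs

Lemma 5.1 gives uniform bounds for kernel sums. Theorem 2.1 is then deduced from two facts. The first, proved in Lemma 5.2, reduces the bootstrap to a standardized sum. The second, proved in Lemmas 5.3 and 5.4, shows that this sum is normal on average over $x$, however its parameters are selected. Theorems 2.2 and 2.3 are proved last.

We work on a fixed closed ball $U_0\subset U$; such balls exhaust $U$. Constants $C$ may depend on the constants in the assumptions, on $U_0$, and on the fixed parameters $u,\eta$ below. Conditional expectations of functions of $(Y_t,R_t)$ are computed from a regular conditional distribution.

A *block* is a pair $(v,r)$ of integer powers of 2, with $v$ large and
$$v^{c-1/m}\le r\le v^{-c}.$$
We put $\ell=vr^m$ and say that $(V,h)$ lies in the block if $v/2<V\le v$ and $r/2<h\le r$. After halving $c$, both $(V_n,h_n)$ and $(V_n,b_n)$ lie in blocks with probability tending to one. There are $O(\log v)$ blocks for each $v$, so any bound $O(v^{-\delta})$ with $\delta>0$ is summable over all blocks.

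Freedman's (1975) inequality states that a martingale starting at zero, with increments bounded by $L$ and predictable variation at most $Q$, ever exceeds $z$ with probability at most $\exp\{-z^2/(2Q+2Lz)\}$. Consider $J\ge2$ adapted complex sequences with $|\Theta_t^k|\le L_k$ and $\sum_t\bar E_t|\Theta_t^k|^2\le Q_k$. Applying the inequality to real and imaginary parts along each residue class modulo $q$, and taking a union bound, gives
$$E\max_{k\le J}\sup_n\frac{|\sum_{t\le n}(\Theta_t^k-\bar E_t\Theta_t^k)|}{(Q_k\log J)^{1/2}+L_k\log J}\le C.\tag{5.1}$$

For $\Theta_t=1\{Y_t\in U,V_t\le v\}$ this yields $N_n-\int_U\Lambda_{n,0}\prec V_n^{1/2}$. At a regular point $V_n\prec\Lambda_{n,0}(x)$, and $\Lambda_{n,0}$ is $CV_n$-Lipschitz. Thus $N_n\prec V_n\prec N_n$, as claimed in Section 2.

For a Lipschitz function $\psi$ vanishing outside the unit ball, put
$$M_t^j(\psi;y,h)=\sum_{s\le t}\Big\{\psi\Big(\frac{Y_s-y}h\Big)R_s^j-\bar E_s\Big[\psi\Big(\frac{Y_s-y}h\Big)R_s^j\Big]\Big\}.$$

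**LEMMA 5.1.** *Assume (A1). For each block and each $x\in U_0$ there is a variable $\Gamma=\Gamma(v,r,x)$ with $E\Gamma\le C\log v$ and the following property. Whenever $|y-x|\le r$, $h\in[r/2,r]$, $0\le s\le t$ and $V_t\le v$,*
$$|M_t^j-M_s^j|\le\Gamma\{((V_t-V_s)r^m)^{1/2}+\ell^{1/3}\},\qquad j=0,1,$$
$$|M_t^2|\le\Gamma\ell^{2/3},\qquad \sum_{k\le t}(1+|R_k|^3)1\{|Y_k-x|\le2r\}\le\Gamma\ell.$$

PROOF. Let $\Gamma_0\ell$ be the last sum extended over all $k$ with $V_k\le v$. Since $V_k$ is $\mathcal F_{k-q}$-measurable, (A1) gives $E\Gamma_0\le C$.

For $j=1,2$, discarding responses with $|R_k|>\ell^{1/3}$ changes $M^j$ by at most $C(1+\Gamma_0)\ell^{j/3}$. Moving $(y,h)$ to a net of mesh $r/v$ changes it by at most $C(1+\Gamma_0)$.

For integers $-1\le i<i'\le v$, restrict the truncated sums to the indices with $i<V_k\le i'$. For $j\le1$, (5.1) applies with $L=C\ell^{1/3}$ and $Q=C(i'-i+1)r^m$. For $j=2$ it applies with $L=C\ell^{2/3}$ and $Q=C\ell^{4/3}$. There are at most $v^C$ sequences in all. Finally, $M_t^j-M_s^j$ is a difference of two partial sums for $i=\lceil V_s\rceil-1$ and $i'=\lceil V_t\rceil$. ∎

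We use one $\Gamma$ for the finitely many functions $\psi$ that occur below. By Markov's inequality and summation over blocks, $\Gamma\prec1$ in the random blocks containing $(V_n,h_n)$ and $(V_n,b_n)$.

When no arguments are shown, $M_t^j=M_t^j(K;x,h)$. Differentiating in $h$ and using $\psi(z)=z\cdot\nabla K(z)$, we find for $j=0,1$ and $V_t\le v$ that
$$h\mapsto(vh^m)^{-1/2}M_t^j\ \text{ is bounded by }C\Gamma\text{ and is }(C\Gamma/r)\text{-Lipschitz on }[r/2,r].\tag{5.2}$$

Write $\lambda_j=\Lambda_{t,j}(x)/v$ and $d=d_t(x)/v^2$, and set
$$\beta_0=-\lambda_1(\kappa\lambda_0d)^{-1/2},\qquad\beta_1=(\lambda_0/(\kappa d))^{1/2}.$$
The standardized sum, which does not depend on $v$, is
$$S_t(x,h)=\frac{\beta_0M_t^0+\beta_1M_t^1}{(vh^m)^{1/2}}=\frac{M_t^1-g_t(x)M_t^0}{(\kappa h^m\Lambda_{t,0}(x)\sigma_t^2(x))^{1/2}}.\tag{5.3}$$
We abbreviate $S_n(x)=S_n(x,h_n)$.

For $V_t\le v$ the $\lambda_j$ are bounded. On the set where $d\ge\delta$, with $0<\delta\le1$, we have $\lambda_0\ge\delta/C$ and $\lambda_1^2\le\lambda_0\lambda_2$. Hence, on this set,
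$$|\beta_j|\le C\delta^{-1/2},\quad\beta_1\ge1/C,\quad\beta_j\text{ is }C\delta^{-2}\text{-Lipschitz in }(\lambda_0,\lambda_1,\lambda_2).\tag{5.4}$$

PROOF OF THEOREM 2.1. Lemma 5.2 below shows that at each regular point there are variables $B_n$ such that, in probability and for each $p$,
$$\frac{\hat g_h(x)-g_n(x)-B_n}{s_n(x)}-S_n(x)\to0,\qquad\frac{\hat z_p(x)-B_n}{s_n(x)}\to z_p.\tag{5.5}$$
Thus, along any subsequence, $\Delta_n(x)\to0$ if and only if $S_n(x)\Rightarrow N(0,1)$.

Fix $u\in\mathbb R$ and $0<\eta\le c/8$. Given $v$, partition $U_0$ by a grid of cubes of side $v^{-4\eta}$ and choose a point in each cell. Let $\chi_t(x)$ indicate that $d_t\ge v^{2-\eta}$ at the chosen point of the cell containing $x$. Put
$$\zeta_t(x,h)=\chi_t(x)\big(e^{iuS_t(x,h)}-e^{-u^2/2}\big).$$
Since $d_t/v^2$ is $C$-Lipschitz, $P(\chi_n(x)=1)\to1$ at every regular $x$, where $v$ is determined by $V_n$.

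Let $\mu$ be a measure on $U_0$ of mass at most one, and let $\bar\mu(r)$ be the largest mass of a closed ball of radius $r$. Let $\mathcal W$ be a finite nonrandom family of complex Borel functions bounded by one. Lemma 5.4 below shows that
$$E\Big|\int\omega(x)\zeta_t(x,h)\,\mu(dx)\Big|\le Cv^{-\eta}+C\{\bar\mu(r)(v^{5m\eta}+\log|\mathcal W|)\}^{1/2}\tag{5.6}$$
for *any* random $\omega\in\mathcal W$, $h\in[r/2,r]$ and $t$ with $V_t\le v$.

*Part i).* Take $\eta$ so small that $(5m+2)\eta\le cs$. Let $G$ be an event on which $V_t\le v$ and $h\in[r/2,r]$. Apply (5.6) with a single nonrandom $\omega$, namely the conjugate phase of $E[\zeta_t(x,h)1_G]$. This gives
$$\int|E[\zeta_t(x,h)1_G]|\,\mu(dx)\le Cv^{-\eta}.\tag{5.7}$$
Take $t=n$ and $h=h_n$, and let $G$ be the event that $(V_n,h_n)$ lies in the block. Sum over the blocks with $v\ge v_0$, let $n\to\infty$, and then let $v_0\to\infty$. We obtain
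$$\int|Ee^{iuS_n(x)}-e^{-u^2/2}|\,\mu(dx)\to0.$$

By Fubini's theorem, every subsequence has a further one along which, for $\mu$-almost every $x$, the characteristic functions converge for almost every $u$. This suffices for Lévy's continuity theorem, and i) follows by dominated convergence. Intersecting $G$ with a conditioning event proves the conditional statement in Remark 2.1.

*Part ii).* The exceptional regular points form a Borel set. Suppose that it has positive dimension. By Frostman's lemma (Mattila (1995), Theorem 8.8), it carries a compactly supported probability measure $\mu$ with $\mu(B(y,r))\le Cr^s$ for some $s>0$. Choose $\eta$ as in part i).

In each block, divide both $(v/2,v]$ and $(r/2,r]$ into $\lceil v^{\eta/8}\rceil$ equal half-open intervals. For a pair $I,I'$ of these intervals, let $\tau$ be the first time that $V_t\in I$, and let $h'$ be the right endpoint of $I'$. Put
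$$G_n=\{V_n\in I,\ h_n\in I'\}.$$

On $G_n$ we have $0\le V_n-V_\tau\le v^{1-\eta/8}$, so the $\lambda_j$ at times $\tau$ and $n$ differ by $O(v^{-\eta/8})$. At a regular point it follows that $v^2\prec d_\tau(x)$, and that $\chi_\tau(x)=1$ with probability tending to one. By Lemma 5.1, (5.2) and (5.4),
$$S_n(x)-S_\tau(x,h')\prec v^{-\eta/16}+\ell^{-1/6}.$$
Consequently,
$$Ee^{iuS_n(x)}-e^{-u^2/2}=\sum_{v,r,I,I'}E[\zeta_\tau(x,h')1_{G_n}]+o(1).\tag{5.8}$$

The variable $\zeta_\tau(x,h')$ does not depend on $n$. Since $V_n$ and $h_n$ are monotone, the times at which $G_n$ occurs form an interval. Hence
$$\sum_nP(G_n\triangle G_{n+1})\le2.$$
For $\varepsilon>0$ there are therefore at most $2/\varepsilon+1$ of these events such that every $G_n$ is within probability $\varepsilon$ of one of them. Taking $\varepsilon=v^{-\eta/2}$ and using (5.7),
$$\int\sup_n|E[\zeta_\tau(x,h')1_{G_n}]|\,\mu(dx)\le2\varepsilon+C(2/\varepsilon+1)v^{-\eta}\le Cv^{-\eta/2}.$$

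Each block has $O(v^{\eta/4})$ pairs $I,I'$, so these bounds are summable. For $\mu$-almost every $x$, the series in (5.8) thus has a summable majorant that does not depend on $n$. Each term tends to zero because $V_n\to\infty$, and so the sum tends to zero. By Fubini's and Lévy's theorems, $S_n(x)\Rightarrow N(0,1)$ for $\mu$-almost every $x$. This contradicts the choice of $\mu$.

*Part iii).* In the block $(v,r)$, let $\mu$ be uniform on $B(x,r^\theta)$, so that $\bar\mu(r)\le r^{m(1-\theta)}$. Lipschitz continuity gives $V_n^2\prec d_n(x_n)$. Apply (5.6) with $\mathcal W=\{1\}$ and small $\eta$, and sum over blocks. This gives $S_n(x_n)\Rightarrow N(0,1)$.

The proof of Lemma 5.2 uses only $V_n^2\prec d_n$ and $\Gamma\prec1$ at the evaluation point. The second relation also holds at $x_n$, because, given $W$ and $v$, this point takes only $O(\log v)$ values. Hence (5.5) holds at $x_n$. ∎

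**LEMMA 5.2.** *Under (A1)–(A4), relation (5.5) holds at every regular point.*

PROOF. Write $V=V_n$, $\Lambda_j=\Lambda_{n,j}$, $\ell_h=Vh^m$ and $\ell_b=Vb^m$. Call a quantity negligible if it is $\prec V^{-\delta}$ for some $\delta>0$. By (A4), $b$, $h/b$ and $1/\ell_h$ are negligible, and $h^2\ell_h^{1/2}\prec1$.

Regularity and (A2) imply that $V\prec\Lambda_0$ uniformly on $B(x,2b)$. They also imply that the derivatives of $g_n$ up to order three are $\prec1$ there, and that $\sigma_n^2(x)$ and its reciprocal are $\prec1$.

Let $K_t=K((Y_t-x)/h)$ and define the measures
$$\nu=\sum_{t\le n}K_t\delta_{Y_t},\qquad\bar\nu(dy)=K((y-x)/h)\Lambda_0(y)\,dy.$$
By Lemma 5.1, up to negligible relative errors, $|\nu|=\sum K_t$ equals $h^m\Lambda_0(x)$ and $\sum K_t^2$ equals $\kappa h^m\Lambda_0(x)$. In particular $\ell_h^{1/2}\prec|\nu|s_n$. We have the identity
$$\hat g_h(x)-g_n(x)=\frac{M_n^1-g_n(x)M_n^0}{|\nu|}+B_n,\qquad B_n=\frac1{|\nu|}\int(g_n-g_n(x))\,d\bar\nu.$$
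Since $S_n(x)\prec1$, the first half of (5.5) follows.

Next put
$$\hat\Lambda_j(y)=b^{-m}\sum_tK((Y_t-y)/b)R_t^j,\qquad\delta_i=b+b^{-i}\ell_b^{-1/2}.$$
Apply Lemma 5.1 to $K$ and its derivatives, and bound the smoothing error by (A2). Uniformly on $B(x,h)$,
$$\nabla^i(\hat\Lambda_j-\Lambda_j)\prec V\delta_i\quad(j\le1,\ i\le2),\qquad\hat\Lambda_2-\Lambda_2\prec V(b+\ell_b^{-1/3}).\tag{5.9}$$
The pilot error is
$$e=\hat g_b-g_n=\frac{(\hat\Lambda_1-\Lambda_1)-g_n(\hat\Lambda_0-\Lambda_0)}{\hat\Lambda_0}.$$
Here $\delta_0$ is negligible, $\delta_0\le\delta_1\le\delta_2$, and $\delta_1^2\prec\delta_2$. The quotient rule therefore gives $\nabla^ie\prec\delta_i$ for $i\le2$.

The conditional mean of $\hat g_h^*(x)-\hat g_b(x)$ is $B_n^*=|\nu|^{-1}\int(\hat g_b-\hat g_b(x))\,d\nu$, and
$$|\nu|(B_n^*-B_n)=\int(g_n-g_n(x))\,d(\nu-\bar\nu)+\int(e-e(x))\,d\nu.$$
Expand $g_n$ to second order and use Lemma 5.1 with $\psi=z_iK$ and $\psi=z_iz_jK$. The first integral is $\prec h\ell_h^{1/2}+h^3\ell_h$.

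Since $K$ is even, $\int(y-x)\,\nu(dy)\prec h\ell_h^{1/2}+h^2\ell_h$. A first-order expansion of $e$ then shows that the second integral is $\prec\delta_1h\ell_h^{1/2}+\delta_2h^2\ell_h$. Together these bounds give
$$(B_n^*-B_n)/s_n\prec b+h/b.$$

Finally, consider the indices with $K_t>0$. By (5.9), the conditional variance of $R_t^*$ equals $\sigma_n^2(x)$ up to a uniformly negligible relative error. By the last bound of Lemma 5.1, its conditional third absolute moment is uniformly $\prec1$. Thus $\hat g_h^*(x)$ has conditional standard deviation $s_n(1+o_P(1))$ and Lyapunov ratio $\prec\ell_h^{-1/2}$. The Berry–Esseen theorem gives the second half of (5.5). ∎

The next lemma is the main step. It does not use (A2).

**LEMMA 5.3.** *Assume (A1) and (A3). Fix a block, $L\ge1$, and a measure $\mu$ on $U_0$ of mass at most one. Take a nonrandom list of $J\ge2$ quadruples $(\omega,\beta_0,\beta_1,h)$. Here $h\in[r/2,r]$, $\omega$ is a complex Borel function with $|\omega|\le1$, and $\beta_0,\beta_1$ are real Borel functions bounded by $L$. Put*
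$$T_t(x)=\frac{\beta_0(x)M_t^0+\beta_1(x)M_t^1}{(vh^m)^{1/2}},$$
$$Q_t(x)=\frac1{vh^m}\sum_{j,k=0}^1\beta_j(x)\beta_k(x)\int K^2\Big(\frac{y-x}h\Big)\Lambda_{t,j+k}(y)\,dy.$$
*For any random choice of a quadruple from the list and any random $t$ with $V_t\le v$,*
$$E\Big|\int\omega\,(e^{iuT_t}-e^{-u^2/2})\,d\mu\Big|\le CE\int|\omega|\min(1,|Q_t-1|)\,d\mu+CL^3v^{-c/3}+C(\bar\mu(r)\log J)^{1/2}.$$

PROOF. Fix a quadruple and a point $x$, and define
$$\xi_t=u(vh^m)^{-1/2}K((Y_t-x)/h)(\beta_0+\beta_1R_t)\,1\{V_t\le v,\ Q_t\le2\}.$$
The indicator is $\mathcal F_{t-q}$-measurable and nonincreasing in $t$. Hence $\sum_t\bar E_t\xi_t^2\le2u^2$. Put $e_t=e^{i\xi_t}-1$ and $\bar e_t=\bar E_te_t$, and let
$$G_t=\exp\sum_{s\le t}(i\xi_s-\bar e_s),\qquad Z_t=\sum_{s\le t}G_{s-q}(e_s-\bar e_s),$$
with $G_t=1$ for $t\le0$. Since $0\le-\operatorname{Re}\bar e_s\le\bar E_s\xi_s^2/2$, we have $|G_t|\le C$.

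*Step 1: $G_t-1$ is close to $Z_t$.* We have
$$G_t-G_{t-1}=G_{t-1}\{(1+e_t)e^{-\bar e_t}-1\}=G_{t-1}(e_t-\bar e_t)+O\big(|\bar e_t|(|e_t|+|\bar e_t|)\big).$$
In particular,
$$|G_{t-1}-G_{t-q}|\le C\sum_{j=1}^{q-1}(|e_{t-j}|+|\bar e_{t-j}|).$$
Introduce the envelopes
$$A_t=(1+|R_t|)1\{|Y_t-x|\le r,\ V_t\le v\},\qquad\bar A_t=r^mw_t1\{V_t\le v\}.$$
Then $|e_t|\le CL\ell^{-1/2}A_t$ and $|\bar e_t|\le CL\ell^{-1/2}\bar A_t$. For all $t$ and all quadruples it follows that
$$|G_t-1-Z_t|\le\frac{CL^2}{\ell}\sum_s\Big\{\bar A_s(A_s+\bar A_s)+\sum_{j=1}^{q-1}(A_s+\bar A_s)(A_{s+j}+\bar A_{s+j})\Big\}.\tag{5.10}$$

Since $\bar A_s\le r^m$, the terms containing a barred factor have total expectation at most $Cr^m\ell$. For the others, Hölder's inequality and both parts of (A1) give
$$\sum_sE(A_sA_{s+j})\le\Big(\sum_sEA_s^3\Big)^{2/3}\Big(\sum_sP(A_sA_{s+j}>0)\Big)^{1/3}\le C\ell r^{1/3}.$$
The right side of (5.10) therefore has expectation at most $CL^2r^{1/3}$.

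*Step 2: $G_t$ has Gaussian form.* On $\{V_t\le v,\ Q_t\le2\}$, the exponent of $G_t$ differs from $iuT_t+u^2Q_t/2$ by at most
$$\sum_s\bar E_s|\xi_s|^3\le CL^3\ell^{-1/2}.$$
Both exponents have bounded real parts, so their exponentials differ by at most $CL^3\ell^{-1/2}$. When $Q_t>2$ we use only $|G_t|\le C$ and (5.10). In both cases, for $V_t\le v$,
$$|e^{iuT_t}-e^{-u^2/2}(1+Z_t)|\le C\min(1,|Q_t-1|)+\rho(x).\tag{5.11}$$
Here $\rho(x)$ depends neither on $t$ nor on the quadruple, and $E\rho(x)\le CL^3v^{-c/3}$.

*Step 3: averaging over $x$.* Write
$$\int\omega Z_t\,d\mu=\sum_{s\le t}(\Theta_s-\bar E_s\Theta_s),\qquad\Theta_s=\int\omega G_{s-q}e_s\,d\mu.$$
The function $x\mapsto e_s(x)$ vanishes outside $B(Y_s,r)$. Hence $|\Theta_s|\le C\bar\mu(r)$, and the Cauchy–Schwarz inequality gives
$$\sum_s\bar E_s|\Theta_s|^2\le C\bar\mu(r)\int\sum_s\bar E_s\xi_s^2\,d\mu\le C\bar\mu(r).$$
By (5.1), the expected maximum of $\sup_t|\int\omega Z_t\,d\mu|$ over the list is at most
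$$C\{(\bar\mu(r)\log J)^{1/2}+\bar\mu(r)\log J\}.$$
Combine this with (5.11). The term $\bar\mu(r)\log J$ can be omitted because the left side of the assertion is at most 2. ∎

**LEMMA 5.4.** *Under (A1)–(A3), inequality (5.6) holds for $0<\eta\le c/8$.*

PROOF. On a cell where $\chi_t=1$ we have $d_t/v^2\ge v^{-\eta}/2$. By (A2) and (5.4), the coefficients $\beta_j$ in (5.3) are bounded there by $Cv^{\eta/2}$ and vary by at most $Cv^{-2\eta}$.

On each such cell, replace $\beta_j$ by a constant $\tilde\beta_j\in v^{-2\eta}\mathbb Z$ within $Cv^{-2\eta}$ of it. Put $\tilde\beta_j=0$ on the other cells. Round $h$ to a point $\tilde h$ of a grid in $[r/2,r]$ with mesh at most $rv^{-2\eta}$.

There are $O(v^{4m\eta})$ cells and polynomially many choices on each. Thus $(\omega\chi_t,\tilde\beta_0,\tilde\beta_1,\tilde h)$ belongs to a nonrandom list with
$$\log J\le\log|\mathcal W|+Cv^{5m\eta},\qquad L=Cv^{\eta/2}.$$

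Where $\chi_t=1$, (5.2) gives
$$|S_t(x,h)-T_t(x)|\le C\Gamma(v,r,x)v^{-3\eta/2}.$$
The exact coefficients satisfy $\kappa\sum_{j,k}\beta_j\beta_k\lambda_{j+k}=1$. By (A2), therefore,
$$|Q_t(x)-1|\le C(v^\eta r+v^{-3\eta/2})\le Cv^{-\eta}.$$
Also $L^3v^{-c/3}\le Cv^{-\eta}$. The assertion now follows from Lemma 5.3 and $E\Gamma\le C\log v$. ∎

PROOF OF THEOREM 2.2. Let $U_0$ be the given ball and take $\eta=c/8$. With $F=(\Lambda_{n,1}-\gamma_n\Lambda_{n,0})/v$ we have
$$D_n=(vh^m)^{1/2}\beta_1F$$
where $\chi_n=1$. With probability tending to one, $\|F\|_3\le v^\eta$ and $\ell^{1/2}\le v^\eta r^{-2}$.

On cubes of side $r^{5/6}$, replace $F$ by quadratic Taylor polynomials with coefficients rounded to multiples of $r^3$. The resulting function $\tilde F$ satisfies $|F-\tilde F|\le Cv^\eta r^{5/2}$. It belongs to a nonrandom family whose log-cardinality is at most $Cr^{-5m/6}\log v$.

Put $\tilde D=(v\tilde h^m)^{1/2}\tilde\beta_1\tilde F$, with the roundings of Lemma 5.4. Since $\beta_1\ge1/C$, where $\chi_n=1$ we have
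$$|D_n-\tilde D|\le Cv^{-2\eta}|D_n|+Cv^{5\eta/2}r^{1/2}.$$
Let $\varphi$ be Lipschitz with compact support and bounded by one, or let $\varphi\equiv1$. Then $\varphi(D_n)-\varphi(\tilde D)\to0$ uniformly on $\{\chi_n=1\}$.

Apply (5.6) to the family of all possible functions $\varphi(\tilde D)$. Since $\bar\mu(r)\le Cr^m$, the bound is
$$Cv^{-\eta}+C(r^mv^{5m\eta}+r^{m/6}\log v)^{1/2},$$
which is summable over blocks. Also $\int(1-\chi_n)\,d\mu\to0$ in probability. Therefore
$$\int\varphi(D_n)(e^{iuS_n}-e^{-u^2/2})\,d\mu\to0\quad\text{in probability.}$$

Every subsequence has a further one along which, almost surely, this holds for almost every $u$ and a countable dense set of functions $\varphi$, including $\varphi\equiv1$. Consider the law of $(S_n,D_n)$ under $\mu$, with the second coordinate in the one-point compactification of $\mathbb R$. These laws are tight, and every limit point is the product of $N(0,1)$ with its second marginal. The set $\{(s,d):|s+d|\le z_{1-\alpha/2}\}$ is a continuity set of every such product.

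By (5.5), the event $\gamma_n(x)\in I_n(x)$ is the event $|S_n+D_n|\le z_{1-\alpha/2}$, up to perturbations of the endpoints that vanish in $P\otimes\mu$-measure. This proves the first assertion. The second follows because $\Psi(0)=1-\alpha$ and $\Psi$ is strictly decreasing in $|d|$. ∎

PROOF OF THEOREM 2.3. It suffices to let $x$ range over $U_0$, with $\mu$ uniform, and to let $a$ range over a compact subinterval. Then $(n,h)$ lies in a block $(v,r)$ for a suitable $c$.

Put $\lambda=\Lambda_{n,0}1_U/v$, which is bounded above and below on $U$. Let $k=K^2/\kappa$ and $k_h=h^{-m}k(\cdot/h)$. In this proof, define $S_n$ by the first expression in (5.3) with coefficients
$$\beta_1^h=(\kappa\sigma^2\,\lambda*k_h)^{-1/2},\qquad\beta_0^h=-g\beta_1^h,$$
and put $s_n=(vh^m)^{1/2}/(\beta_1^h\sum K_t)$.

We first check (5.5) with $B_n=0$. Since $g$ is Lipschitz,
$$(\hat g_h(x)-g(x))/s_n=S_n(x)+O(h\ell^{1/2}).$$
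By Lemma 5.1, $\hat g_b-g(x)\prec b+(nb^m)^{-1/2}=2b$ uniformly on $B(x,h)$. The standardized bootstrap bias is thus $\prec b(nh^m)^{1/2}=(h/b)^{m/2}$. Both errors vanish at a polynomial rate. Lemma 5.1 also shows that the relevant $R_t^*$ have conditional variances $\sigma^2(x)+o_P(1)$ and third absolute moments $\prec1$, uniformly, and that $\sum K_t^2=\kappa vh^m(\lambda*k_h)(x)(1+o_P(1))$. The Berry–Esseen theorem gives (5.5).

Now let $H=h\log n$. The Fourier transform of $k$ satisfies $|\hat k(z)-1|\le C|z|$ and $|\hat k(z)|\le\min(1,C/|z|)$. Hence, uniformly in $z$,
$$\int_0^\infty|\hat k(hz)-\hat k(hz\log n)|^2\,\frac{dh}h\le C\log\log n.$$
Since $|dh/h|=\log n\,da$, Plancherel's theorem gives
$$\int\varepsilon_n(a)\,da\le\frac{C\log\log n}{\log n},\qquad\varepsilon_n(a)=E\int(\lambda*k_h-\lambda*k_H)^2\,dx.\tag{5.12}$$

The coefficients $\beta_j^H$ are bounded and $(C/H)$-Lipschitz on $U_0$. Approximate them within $C(\log n)^{-1/2}$ by step functions $\tilde\beta_j$ on cubes of side $h(\log n)^{1/2}$, with values in $(\log n)^{-1/2}\mathbb Z$. These step functions belong to a nonrandom list with
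$$\log J\le Ch^{-m}(\log n)^{-m/2}\log\log n=o(h^{-m}).$$
Moreover,
$$E\int|\tilde\beta_j-\beta_j^h|^2\,d\mu\le C\varepsilon_n(a)+o(1).$$

With the coefficients $\beta_j^h$ one has $Q_n=1+O(h)$. Also $E|M_n^j|^2\le C\ell$ for $j=0,1$, since $M_n^j$ is a sum of $q$ martingales. For the coefficients $\tilde\beta_j$, the Cauchy–Schwarz inequality therefore gives
$$E\int(|Q_n-1|+|S_n-T_n|)\,d\mu\le C\varepsilon_n(a)^{1/2}+o(1).$$
Apply Lemma 5.3 with the nonrandom phase function used for (5.7). We obtain
$$\int|Ee^{iuS_n(x)}-e^{-u^2/2}|\,\mu(dx)\le C\varepsilon_n(a)^{1/2}+o(1).$$
Integrate over $a$ and use (5.12). The subsequence argument of Theorem 2.1 i) completes the proof. ∎
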